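# Efficient versus minimum Wasserstein distance estimation under covariate shift: incompatibility, exact price and critical smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum Wasserstein distance estimator (W-estimator) of a target mean controls its bias over all Lipschitz regression functions, for the covariates actually observed. We ask whether an efficient estimator can give the same guarantee. We assume Gaussian errors, positive Lipschitz covariate densities on a cube and comparable sample sizes, and measure worst-case risk conditionally on the covariates.

With two covariates the answer is no. The W-estimator has risk $O(1/n)$, whereas $n$ times the risk diverges for every estimator that is efficient at even one interior regression function. If the normalized mean squared distance to the efficient linear statistic must be at most $\epsilon$, where $n^{-1/3}\ll\epsilon\ll1$, the least risk is asymptotic to $\Gamma n^{-1}\log\log(1/\epsilon)$. For linear estimators it is asymptotic to $\Gamma n^{-1}\log(1/\epsilon)$. We express $\Gamma$ through the planar optimal matching constant. In dimension $d$ with Hölder smoothness $s$, the conflict occurs exactly when $s=d/2$. For $n^{-1/(d+1)}\ll\epsilon\ll1$, the logarithmic factors are the same in even dimensions and are squared in odd ones.

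## 1 Introduction

Under covariate shift, responses are observed in a source population, a mean is wanted in a target population, and the two populations share the conditional law of the response given the covariates (Shimodaira, 2000). Missing data and unconfounded treatment effect problems have the same structure. Estimators in these problems are judged by two different standards.

*The first standard is semiparametric efficiency.* Under smoothness conditions, the variance bound of Hahn (1998) is attained by regression, weighting and doubly robust estimators. It is also attained by bias-corrected matching with a diverging number of matches (Lin, Ding and Han, 2023).

*The second standard is worst-case accuracy given the observed covariates.* Kallus (2020) and Armstrong and Kolesár (2021) derive weights that are optimal by this standard. The latter show that, with $d$ covariates and a regression function of smoothness $s$, root-$n$ inference requires $s\ge d/2$. For Donsker classes, which include Hölder balls with $s>d/2$, augmented minimax weights are efficient (Hirshberg and Wager, 2021). Holzmann and Meister (2024) obtain root-$n$ rates from polynomial corrections of matching. To our knowledge, it has not been determined whether both standards can be met at $s=d/2$.

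Lang, Zhang and Liu (2026) choose source weights by minimizing the Wasserstein distance to the target sample. They show that the resulting W-estimator is one-nearest-neighbour matching; see also Kallus (2020) and Dunipace (2021). They report that it can be super-efficient, but that claim does not hold (Remark 1). The limiting variance of nearest-neighbour matching exceeds the bound (Abadie and Imbens, 2006; Chen and Han, 2024). What the W-estimator does offer is a bias bound for all Lipschitz regression functions at once. With two covariates, as in their simulations, this bound has order $n^{-1/2}$.

*Could a better estimator remove the excess variance of the W-estimator and keep its guarantee?* Under Assumptions 1 and 2 below, our contributions are as follows.

- **Incompatibility.** With two covariates, no estimator, linear or not, is both efficient at an interior regression function and root-$n$ accurate in the conditional worst case.
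- **The exact price.** We find the asymptotically least worst-case risk at efficiency loss $\epsilon$, including its constant, for $n^{-1/3}\ll\epsilon\ll1$. Linear estimators pay $\log(1/\epsilon)$, and a nonlinear estimator pays only $\log\log(1/\epsilon)$.
- **Critical smoothness.** In every dimension the conflict occurs exactly at $s=d/2$. The order of the price depends on the parity of $d$.

Several tools come from earlier work. Our change of measure follows Brown and Low (1996), and clipping one estimator to a band around another goes back to Bickel (1984) and Lepski (1990). The multiscale test function adapts Ajtai, Komlós and Tusnády (1984) and Talagrand (2021). The value of the constant rests on Armegioiu, Goldman, Grotto and Trevisan (2026).

Section 2 treats two covariates, Section 3 treats general $d$ and $s$, and Section 4 concludes. Proofs are in the supplementary material.

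## 2 W-estimator and efficiency under covariate shift

Let $X_1,\dots,X_n\sim F_0$ and $\tilde X_1,\dots,\tilde X_m\sim F_1$ be independent samples in $\mathcal X=[0,1]^d$, jointly denoted by $\mathbb X$. Responses $Y_i$ are observed for the source sample only. Let $F_{1m}$ be the target empirical distribution.

**Assumption 1.** $F_0$ and $F_1$ have Lipschitz densities $f_0,f_1\ge\underline f>0$ on $\mathcal X$, and $n/m\to\rho\in(0,\infty)$.

**Assumption 2.** $Y_i=h(X_i)+\varepsilon_i$. Given $\mathbb X$, the $\varepsilon_i$ are independent $N(0,v(X_i))$, where $0<\underline v\le v\le\bar v<\infty$.

Put $r=f_1/f_0$ and $r_i=r(X_i)/n$. For $s>0$ let $k=\lceil s\rceil-1$ and

$$
\|h\|_{(s)}=\max\Big\{\max_{|\alpha|\le k}\sup|\partial^\alpha h|,\ \max_{|\alpha|=k}\sup_{x\ne x'}\frac{|\partial^\alpha h(x)-\partial^\alpha h(x')|}{|x-x'|^{s-k}}\Big\}.
$$

The regression function lies in $\mathcal H=\{h:\|h\|_{(s)}\le L\}$, and we call it *interior* if $\|h\|_{(s)}<L$. The Lipschitz case is $s=1$.

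### 2.1 Conditional risk and efficiency

Given $\mathbb X$, the estimand is $\theta_m(h)=\int h\,dF_{1m}$. The worst-case conditional risk of an estimator $T$, averaged over designs, is

$$
R_n(T)=\mathbb E\sup_{h\in\mathcal H}\mathbb E_h\big[\{T-\theta_m(h)\}^2\mid\mathbb X\big].
$$

The efficient linear statistic for the population mean $\int h\,dF_1$ is

$$
T^*(h)=\theta_m(h)+\sum_{i=1}^n r_i\{Y_i-h(X_i)\}.
$$

We call $T$ *efficient at $h$* if $\sqrt n\{T-T^*(h)\}\to0$ in $\mathbb P_h$-probability. By the convolution theorem, every regular estimator that attains the efficiency bound has this property. We measure the loss of efficiency by

$$
e_n(T,h)=n\,\mathbb E_h\{T-T^*(h)\}^2 .
$$

An estimator is *linear* if it equals $\sum p_iY_i$ with real weights depending only on $\mathbb X$. The W-estimator is $\hat\theta=\sum\hat p_iY_i$, where $\hat p_i$ is the fraction of target points whose nearest source point is $X_i$.

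**Proposition 1.** *Under Assumptions 1 and 2, $\inf_TR_n(T)\asymp n^{-1}+n^{-2s/d}$. If $s\le1$, the W-estimator attains this rate.*

This is in substance known (Armstrong and Kolesár, 2021), and we include a short proof.

**Remark 1.** Theorem 2 of Lang, Zhang and Liu (2026) asserts that the W-estimator has limiting variance $\mathrm{Var}_1(Y)$ at rate $\sqrt m$. Take both covariate laws uniform on $[0,1]$, $m=9n$, and $Y$ an independent random sign. Given $\mathbb X$, $\sqrt m\,\hat\theta$ is a Rademacher sum with variance $m\sum\hat p_i^2\ge9$. The Paley–Zygmund inequality gives $\mathbb P(\sqrt m|\hat\theta|\ge3/2)\ge3/16$, whereas the asserted $N(0,1)$ limit gives $0.134$. We do not use that theorem.

### 2.2 Incompatibility and the price of efficiency

**Theorem 1.** *Let $d=2$ and $s=1$, under Assumptions 1 and 2. If $T$ is efficient at one interior $h_0$, then $nR_n(T)\to\infty$. Moreover, for every fixed $z$,*

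$$
\mathbb E\inf_{h\in\mathcal H}\mathbb P_h\big\{|T-\theta_m(h)|\le zn^{-1/2}\mid\mathbb X\big\}\to0 .
$$

The theorem holds even if $T$ uses $f_0$, $f_1$ and $v$. In contrast, $nR_n(\hat\theta)$ is bounded, and the interval

$$
\hat\theta\pm\Big\{L\,W_1\Big(\sum\hat p_i\delta_{X_i},F_{1m}\Big)+1.96\Big(\bar v\sum\hat p_i^2\Big)^{1/2}\Big\}
$$

has conditional coverage at least 95% for every $h\in\mathcal H$, with expected length $O(n^{-1/2})$. Some inefficiency is therefore a necessary cost of the W-estimator's guarantee.

To quantify the cost, define

$$
\mathcal C_n(\epsilon)=\inf\Big\{nR_n(T):\ \sup_{h\in\mathcal H}e_n(T,h)\le\epsilon\Big\},
$$

and let $\mathcal C_n^{\rm lin}(\epsilon)$ be the same infimum over linear estimators.

We use Theorem 1.1 of Armegioiu et al. (2026). It states that there is $\kappa_1\in(0,\infty)$ such that the empirical measures $\mu_N,\mu_N'$ of two independent uniform samples of size $N$ on the flat torus $\mathbb R^2/\mathbb Z^2$ satisfy

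$$
\mathbb E\,W_1(\mu_N,\mu'_N)\sim\kappa_1\Big(\frac{\log N}{2\pi N}\Big)^{1/2}.\tag{1}
$$

Their numerical value is $\kappa_1\approx0.8523$.

**Theorem 2.** *Let $d=2$ and $s=1$, under Assumptions 1 and 2. If $\epsilon_n\to0$ and $n^{1/3}\epsilon_n\to\infty$, then*

$$
\mathcal C_n(\epsilon_n)\sim\Gamma\log\log(1/\epsilon_n),\qquad
\mathcal C_n^{\rm lin}(\epsilon_n)\sim\Gamma\log(1/\epsilon_n),
$$

*where*

$$
\Gamma=\frac{L^2\kappa_1^2}{4\pi}\Big(\int_{\mathcal X}\sqrt{f_1(r+\rho)}\,dx\Big)^2 .
$$

*The same asymptotics hold if the constraint on $e_n$ is imposed only at $h=0$.*

The price does not depend on the error variance. At a loss $\epsilon_n=n^{-a}$ with $0<a<1/3$, it is $a\Gamma\log n$ for linear estimators and $\Gamma\log\log n$ in general.

### 2.3 Estimators that attain the bounds

Let $\Phi$ be an orthonormal basis of the polynomials of degree at most $k$ on $\mathcal X$. For a dyadic cube $Q$, let $\Phi_Q$ be $\Phi$ carried to $Q$ by translation and scaling, and zero outside $Q$. Put

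$$
G_Q=n^{-1}\sum_i\Phi_Q(X_i)\Phi_Q(X_i)^\top .
$$

Call $Q$ *good* if the least eigenvalue of $G_Q$ is at least $\underline f|Q|/2$, and *bad* otherwise.

Fix $\ell=2^{-J}$. The dyadic cubes of side $\ell$ are called *cells*, and $K=n\ell^d$ is their *occupancy*. For a target point $x$, take the smallest good dyadic cube $Q\ni x$ of side at least $\ell$, and set

$$
w_i(x)=n^{-1}\Phi_Q(X_i)^\top G_Q^{-1}\Phi_Q(x).
$$

Set $w_i(x)=0$ if there is no such cube. The *cell weights* are $p_i=m^{-1}\sum_jw_i(\tilde X_j)$. For $k=0$ this is post-stratification, with sparse cells replaced by larger ones.

Cell weights with $K\asymp1/\epsilon_n$ attain the linear bound. The general bound is attained by the following estimator with $K_1\asymp1/\epsilon_n$.

**Algorithm 1 (clipped estimator).**

1. Compute cell weights $p^{(1)}$ with occupancy $K_1$, and $p^{(2)}$ with occupancy $K_2\asymp\log K_1\cdot\log\log K_1$.
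2. Put $T_a=\sum_ip_i^{(a)}Y_i$ for $a=1,2$, and $\hat V=\bar v\sum_i(p_i^{(1)}-p_i^{(2)})^2$.
3. With $\tau=n^{-1/2}+(2\hat V\log K_1)^{1/2}$, output the point of $[T_2-\tau,T_2+\tau]$ closest to $T_1$.

Apart from its tuning parameter and the degree $k$, the algorithm uses only $\underline f$ and $\bar v$.

## 3 Extension to general dimension and smoothness

Let $\nu=1$ if $d$ is even and $\nu=2$ if $d$ is odd.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $s>d/2$, there is a linear $T$ with $\sup_{h\in\mathcal H}e_n(T,h)\to0$ and $R_n(T)=O(n^{-1})$.*

*(ii) If $s<d/2$, then for every $T$ there is a $T'$ with $R_n(T')=O(n^{-2s/d})$ that is efficient at every $h\in\mathcal H$ at which $T$ is.*

*(iii) If $s=d/2$, then $nR_n(T)\to\infty$ for every $T$ that is efficient at one interior $h_0$. If $\epsilon_n\to0$ and $n^{1/(d+1)}\epsilon_n\to\infty$, then*

$$
\mathcal C_n(\epsilon_n)\asymp\{\log\log(1/\epsilon_n)\}^\nu,\qquad
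\mathcal C_n^{\rm lin}(\epsilon_n)\asymp\{\log(1/\epsilon_n)\}^\nu .
$$

By Proposition 1, efficiency thus conflicts with the minimax rate exactly when $s=d/2$.

The parity effect has a simple source. At $s=d/2$, each dyadic scale between the sample spacing and the cell size contributes equally to the worst-case bias. For noninteger $s$ these contributions add. For integer $s$ they must share a single bound on the $s$th derivative, and so they add in squares.

## 4 Discussion

With two covariates, the W-estimator has a root-$n$ conditional guarantee that no efficient estimator has. We do not claim that it has the smallest risk constant among estimators with such a guarantee.

Conditioning is essential, because the least favourable $h$ depends on the realized covariates. The estimators of Section 2.3 are efficient uniformly in $h$ when the design is averaged out first. Theorem 1 thus shows that the two viewpoints contrasted by Robins and Ritov (1997) and Armstrong and Kolesár (2021) can recommend different estimators even when both give the root-$n$ rate. The exact constants in Theorem 3(iii) for $d\ne2$ remain open.

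## Supplementary material

Constants $c,C>0$ do not depend on $n$ or $K$, and $n$ is large. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, and put

$$
\xi=\sum_ir_i\delta_{X_i}-F_{1m},\qquad \lambda(K)=\{\log(2K)\}^\nu .
$$

The total variation of $\xi$ is at most $C$. For nonrandom $u$, the variable $\int u\,d\xi$ has mean zero and variance at most $Cn^{-1}\int u^2$. If $s=d/2$, then $\ell^s=(K/n)^{1/2}$.

For a linear estimator let $\Delta(h)=\sum p_ih(X_i)-\theta_m(h)$. Then

$$
R_n=\mathbb E\sup_{h}\Delta(h)^2+\mathbb E\sum v(X_i)p_i^2,\qquad
e_n=n\mathbb E\Delta(h)^2+n\mathbb E\sum v(X_i)(p_i-r_i)^2.\tag{2}
$$

### S1 Cell weights

On each cell, subtract from $h\in\mathcal H$ its $L^2(F_0)$ projection onto polynomials of degree at most $k$, and call the residual $h^\circ$. By Taylor's theorem, $\ell^{-s}h^\circ$, rescaled from any cell to $\mathcal X$, has $\|\cdot\|_{(s)}$ norm at most $C$. In particular $|h^\circ|\le C\ell^s$.

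**Lemma 1.** *For $1\le K\le n^{1/(d+1)}$, the cell weights satisfy*

*(a) $n\mathbb E\sum(p_i-r_i)^2\le C/K$;*

*(b) $\big\|\sup_h|\Delta(h)-\int h^\circ d\xi|\big\|_2\le C\ell^sK^{-1/2}$;*

*(c) $\sup_h\|\Delta(h)\|_2\le C\ell^s/K$;*

*(d) $\sup_h\|\Delta(h)-\mathbb E\Delta(h)\|_2\le C\ell^s(K^2n^{-1/2}+e^{-cK})$.*

*Proof.* The range of $K$ gives $\ell\le1/K$ and $n^{-1/2}\le1/K$. Let $a_Q$ and $b_Q$ count the source and target points in $Q$. Bernstein's inequality, applied to the entries of $G_Q$, gives $\mathbb P(Q\text{ is bad})\le Ce^{-cn|Q|}$.

If $x$ uses $Q$, the weights $w_i(x)$ reproduce polynomials of degree at most $k$. Hence

$$
\sum_iw_i(x)^2\le\frac C{n|Q|},\qquad
\sup_h\Big|\sum_iw_i(x)h(X_i)-h(x)\Big|\le C|Q|^{s/d}\Big(1+\frac{a_Q}{n|Q|}\Big).\tag{3}
$$

Write $p=p'+p''$ and $\Delta=\Delta'+\Delta''$, where $p'$ and $\Delta'$ come from targets in good cells.

*Targets in bad cells.* A cube of side $2^{-j}>\ell$ is used only if one of its children is bad. This has probability at most $C\exp(-cK2^{(J-j)d})$. A target has no good cube with probability at most $Ce^{-cn}$, and its error is then at most $L$.

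By (3), the weights coming from level $j$ have sum of squares at most

$$
C\sum_Q\frac{(b_Q/m)^2}{n|Q|}\,1\{Q\text{ has a bad child}\}.
$$

Here $\mathbb E(b_Q/m)^2\le C|Q|^2$, and $b_Q$ is independent of the source sample. Using (3), the Cauchy–Schwarz inequality, and Minkowski's inequality over levels and targets, we obtain

$$
n\mathbb E\sum(p_i'')^2\le Ce^{-cK},\qquad \Big\|\sup_h|\Delta''(h)|\Big\|_2\le C\ell^se^{-cK}.\tag{4}
$$

The total $|\xi|$-mass of the bad cells has $L^2$ norm at most $Ce^{-cK}$, by the same two inequalities.

*Good cells.* Let $V_Q=\int\Phi_Q\,d\xi$, and let $r^\perp$ be the least squares residual of $r$ on $\Phi_Q$ at the source points of $Q$. For $X_i\in Q$,

$$
n(p_i'-r_i)=-r^\perp(X_i)-\Phi_Q(X_i)^\top G_Q^{-1}V_Q.\tag{5}
$$

Since $r$ is Lipschitz, $\sum_{X_i\in Q}r^\perp(X_i)^2\le C\ell^2a_Q$. Rosenthal's inequality gives $\|V_Q\|_4\le C(|Q|/n)^{1/2}$. Therefore

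$$
n\sum_{X_i\in Q}(p_i'-r_i)^2\le C\ell^2a_Q/n+C|V_Q|^2/|Q|,
$$

whose mean is at most $C(\ell^2|Q|+1/n)$. Sum over the $n/K$ cells, and note that $p'_i=0$ in bad cells. This proves (a) for $p'$, and (4) gives it for $p$.

Polynomial reproduction yields

$$
\Delta'(h)=\int h^\circ d\xi+\sum_i(p_i'-r_i)h^\circ(X_i)+\int_{\text{bad cells}}h^\circ dF_{1m}.\tag{6}
$$

The middle term is at most $C\ell^s\{n\sum(p_i'-r_i)^2\}^{1/2}$ in absolute value, which proves (b).

For (c), fix $h$. The first term of (6) has $L^2$ norm at most $C\ell^sn^{-1/2}$, and the bad cells contribute at most $C\ell^se^{-cK}$ to the other terms. By (5), a good cell contributes to the middle term at most

$$
C\ell^{s+1}a_Q/n+C|U_Q||V_Q|/|Q|,\qquad U_Q=n^{-1}\sum_i\Phi_Q(X_i)h^\circ(X_i).
$$

The definition of $h^\circ$ makes $U_Q$ centred, so $\|U_Q\|_4\le C\ell^s(|Q|/n)^{1/2}$. Summing over cells gives $C\ell^s(\ell+1/K)$ in $L^2$. With (4), this proves (c).

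For (d), the contribution of a cell $Q$ to $\Delta'(h)$ depends only on the points in $Q$. By (3) it is at most $C\ell^s(a_Q+b_Q)^2/n$ in absolute value. Resampling one covariate affects at most two cells, whose counts have $L^4$ norm at most $CK$. The Efron–Stein inequality gives $\mathrm{Var}\,\Delta'(h)\le C\ell^{2s}K^4/n$, and (4) completes the proof. ∎

**Lemma 2.** *If $s=d/2$ and $K\ge1$, then $\big\|\sup_h|\int h^\circ d\xi|\big\|_2\le C\{\lambda(K)/n\}^{1/2}$.*

*Proof.* Fix a cell $Q$, and let $\xi_Q$ be the restriction of $\xi$ to $Q$, rescaled to $\mathcal X$. Extend the rescaled function $\ell^{-s}h^\circ$ to a function $u$ of period 3 with $\|u\|_{(s)}\le C$. Apply a smooth Fourier cutoff at frequency $N=K^{1/d}$.

By Jackson's theorem the uniform error is at most $CN^{-s}=CK^{-1/2}$. Its contribution to $\int u\,d\xi_Q$ is at most $CK^{-1/2}|\xi|(Q)$, whose $L^2$ norm is at most $C(|Q|/n)^{1/2}$. The rest is bounded by

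$$
C\Big\{\sum_{|\omega|\le2N}(1+|\omega|)^{d}|\hat u(\omega)|^2\Big\}^{1/2}
\Big\{\sum_{|\omega|\le2N}(1+|\omega|)^{-d}|\hat\xi_Q(\omega)|^2\Big\}^{1/2}.
$$

The second sum does not depend on $h$ and has mean at most $C|Q|n^{-1}\log(2K)$. For even $d$ the first sum is bounded, because $u$ has bounded weak derivatives of order $s$. For odd $d$, Jackson's theorem bounds each dyadic shell by $C$, so the sum is at most $C\log(2K)$.

Multiply by $\ell^s=|Q|^{1/2}$ and sum over the $1/|Q|$ cells. ∎

### S2 Least favourable perturbations

**Lemma 3.** *Let $s=d/2$, and let $K\le n$ exceed a large constant. There is a random function $\phi$, depending only on the target sample and auxiliary randomness, such that*

$$
\|\phi\|_{(s)}\le1,\qquad |\phi|\le C(K/n)^{1/2},\qquad \mathbb E\int\phi\,d\xi\ge c\{\lambda(K)/n\}^{1/2}.
$$

*Proof.* Write $F_1=\beta\,\mathrm{Unif}(\mathcal X)+(1-\beta)F'$ with $\beta=\underline f/2$, and mark the target points drawn from the uniform component. Let $M_Q$ count the marked points in $Q$. Let $\mathcal A_j$ be generated by these counts for cubes of side $2^{-j}$. We use the levels $j\ge J$ with $\beta m2^{-jd}\ge1$, whose number is $H\asymp\log K$.

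Choose a nonzero $\psi\in C_c^\infty((0,1)^d)$ that is odd about $x_1=1/2$ and nonnegative for $x_1>1/2$. Let $\psi_Q$ be its copy on $Q$. Let $D_Q$ be the number of marked points in the half of $Q$ with smaller $x_1$, minus the number in the other half. Define

$$
\phi=t\sum_j\ \sum_{Q\text{ of side }2^{-j}}I_Q\,\mathrm{sign}(D_Q)\,2^{-js}\psi_Q ,
$$

where $t\le1$ and the indicators $I_Q$ are chosen below and are $\mathcal A_j$-measurable. Geometric summation gives $|\phi|\le C\ell^s$ and bounds all derivatives of order at most $k$.

*Odd $d$.* Take $t=1$ and $I_Q=1$. Here $s-k=1/2$. Level $j$ changes a $k$th derivative between $x$ and $x'$ by at most $C\min(2^{-j/2},2^{j/2}|x-x'|)$. Summing over $j$ gives $\|\phi\|_{(s)}\le C$.

*Even $d$.* Take $t=H^{-1/2}$. Let $\phi_{<j}$ be the sum over levels below $j$, and let $x_Q$ be the centre of $Q$. Set $I_Q=1\{|\nabla^s\phi_{<j}(x_Q)|\le A\}$.

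Given $\mathcal A_j$, $\mathrm{sign}(D_Q)$ is symmetric, and it is $\mathcal A_{j+1}$-measurable. So for fixed $x$, $\nabla^s\phi_{<j}(x)$ is a martingale in $j$ with increments at most $Ct$. Hence $\mathbb P(I_Q=0)\le C/A^2\le1/8$ for a large constant $A$.

The oscillation of $\nabla^s\phi_{<j}$ on a cube of side $2^{-j}$ is at most $Ct\sum_{i<j}2^{i-j}\le Ct$. For any $x$, consider the smallest cube containing $x$ with $I_Q=1$. This gives $|\nabla^s\phi(x)|\le A+Ct$, so again $\|\phi\|_{(s)}\le C$.

*The mean.* Given the counts in the two halves of $Q$, the marked points are uniform within each half. Khintchine's inequality then gives

$$
\mathbb E\Big[-\mathrm{sign}(D_Q)\sum_{\rm marked}\psi_Q(\tilde X)\,\Big|\,\mathcal A_j\Big]
=\Big(\int|\psi|\Big)\mathbb E[|D_Q|\mid\mathcal A_j]\ge c\sqrt{M_Q}.
$$

Since $\mathbb EM_Q\ge1$, Hölder's inequality gives $\mathbb E\sqrt{M_Q}\ge(\mathbb EM_Q/2)^{1/2}$. By Cauchy–Schwarz, $\mathbb E[I_Q\sqrt{M_Q}]\ge(\mathbb EM_Q/8)^{1/2}$. As $s=d/2$, each level contributes at least $ct\sqrt m$ to $-\mathbb E\sum_{\rm marked}\phi(\tilde X)$.

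Now integrate out the source sample and the unmarked points, using $\int\phi\,dx=0$:

$$
\mathbb E\int\phi\,d\xi=-\frac1m\mathbb E\sum_{\rm marked}\phi(\tilde X)+\mathbb E\Big[\Big(\frac{M_{\mathcal X}}m-\beta\Big)\int\phi\,dF'\Big]\ge\frac{ctH-C}{\sqrt m}.
$$

Finally $tH\asymp\lambda(K)^{1/2}$, and dividing $\phi$ by a constant completes the proof. ∎

**Lemma 4.** *Let $K\ge1$. Let $\phi$ depend on $\mathbb X$ and auxiliary randomness, with $h_0\in\mathcal H$, $h_0+\phi\in\mathcal H$ and $|\phi|\le C(K/n)^{1/2}$. Put $\mu=\sqrt n\,\mathbb E\int\phi\,d\xi$.*

*(a) If $\mathbb P_{h_0}\{\sqrt n|T-T^*(h_0)|>1\}\le\delta$, then*

$$
\{nR_n(T)\}^{1/2}\ge\mu-1-C\sqrt K(\delta e^{CK})^{1/4}.
$$

*(b) If $T$ is linear and $e_n(T,h_0)\le\epsilon$, then $\{nR_n(T)\}^{1/2}\ge\mu-C\sqrt{K\epsilon}$.*

*Proof.* (a) Let $\mathbb P'$ be the law under which the responses have conditional means $(h_0+\phi)(X_i)$. The covariates and auxiliary variables keep their law. The likelihood ratio to $\mathbb P_{h_0}$ has second moment

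$$
\mathbb E\exp\Big\{\sum_i\phi(X_i)^2/v(X_i)\Big\}\le e^{CK}.
$$

So $\Omega=\{\sqrt n|T-T^*(h_0)|\le1\}$ satisfies $\mathbb P'(\Omega^c)\le(\delta e^{CK})^{1/2}$. Under $\mathbb P'$,

$$
Z:=\sqrt n\{T^*(h_0)-\theta_m(h_0+\phi)\}=\sqrt n\int\phi\,d\xi+\sqrt n\sum r_i\varepsilon_i .\tag{7}
$$

Thus $\mathbb E'Z=\mu$ and $\mathbb E'Z^2\le CK$. Since the supremum in $R_n$ is taken after conditioning on $\mathbb X$,

$$
\{nR_n(T)\}^{1/2}\ge\mathbb E'\big[\sqrt n\{T-\theta_m(h_0+\phi)\}1_\Omega\big]\ge\mu-1-\mathbb E'[|Z|1_{\Omega^c}].
$$

The Cauchy–Schwarz inequality finishes the proof.

(b) We have $\Delta(h_0+\phi)=\Delta(h_0)+\int\phi\,d\xi+\sum(p_i-r_i)\phi(X_i)$. Take expectations and apply (2) and Cauchy–Schwarz. ∎

### S3 The planar constant

Let $d=2$. Consider three classes of 1-Lipschitz functions on $\mathcal X$ bounded by $\sqrt2$. The class $\mathcal F_1$ contains all of them, $\mathcal F_{\mathbb T}$ those that are 1-Lipschitz on the torus, and $\mathcal F_0$ those vanishing on $\partial\mathcal X$. Then $\mathcal F_0\subset\mathcal F_{\mathbb T}\subset\mathcal F_1$. With $\xi_Q$ as in Lemma 2, put

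$$
[\sigma]_\iota=\sup_{u\in\mathcal F_\iota}\int u\,d\sigma,\qquad B_\iota=\ell\sum_{\text{cells }Q}[\xi_Q]_\iota .
$$

**Lemma 5.** *If $K\to\infty$ and $\ell\to0$, then $L(n/\log K)^{1/2}B_\iota\to\sqrt\Gamma$ in $L^2$ for $\iota=0,1$.*

*Proof.* Divide $\mathcal X$ into $M$ equal squares $b$, where $K/M\to\infty$ and $K/M=o(\log K)$. Let $\mu_b$ be the uniform distribution on $b$.

*Step 1: a moment bound.* The seminorm $[\cdot]_1$ is dominated by a multiple of the Hilbert norm dual to $H^1(\mathcal X)$. In that norm $\mu_b$ has squared length at most $C\log M$. To see this, expand in cosines, bound the coefficients by a constant up to frequency $\sqrt M$, and use Parseval's identity above it. So for independent centred $\eta_b$,

$$
\mathbb E\Big[\sum_b\eta_b\mu_b\Big]_1^2\le C\log M\sum_b\mathbb E\eta_b^2.\tag{8}
$$

*Step 2: boundary conditions are negligible.* Let $\mathcal W=M^{-1/2}\sum_b\gamma_b\mu_b$ with independent standard normal $\gamma_b$, and put $g_\iota=\mathbb E[\mathcal W]_\iota$. For $u\in\mathcal F_1$ we have $\mathrm{Var}\int u\,d\mathcal W\le2$. By Gaussian concentration, the supremum over any subclass is sub-Gaussian about its mean with variance proxy 2.

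Fix $\delta\in(0,1/2)$ and cover $\mathcal F_1$ by finitely many subsets of uniform radius $\delta^2$. By concentration, one of them, $\mathcal N$, has expected supremum at least $g_1-C_\delta$. Since $\mathcal W$ is symmetric, the class $(\mathcal N-\mathcal N)/2$ has the same expected supremum. Its members $u$ are 1-Lipschitz and satisfy $|u|\le\delta^2$.

Let $\chi=\min\{1,\mathrm{dist}(\cdot,\partial\mathcal X)/\delta\}$. Then $\chi u\in(1+\delta)\mathcal F_0$. The remainder $(1-\chi)u$ lies in $(1+\delta)\mathcal F_1$ and, for large $M$, vanishes outside $C\delta M$ of the squares. By (8),

$$
g_1-C_\delta\le(1+\delta)g_0+C(\delta\log M)^{1/2},\qquad g_0\le C(\log M)^{1/2}.
$$

As $\delta$ is arbitrary, $g_0$, $g_{\mathbb T}$ and $g_1$ differ by $o(\sqrt{\log K})$.

*Step 3: Gaussian replacement.* Add or delete points so that the sample sizes become Poisson with means $n$ and $m$, keeping the masses $r(X_i)/n$ and $1/m$. This changes $B_\iota$ by $O(\ell n^{-1/2})$ in $L^2$. Put

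$$
\sigma_Q^2=\ell^2n^{-1}f_1(x_Q)\{r(x_Q)+\rho\}.
$$

Spreading each mass $\xi_Q(b)$ uniformly over $b$ changes $[\xi_Q]_\iota$ by at most $(2/M)^{1/2}|\xi|(Q)$. In $L^2$ this is $O(\sigma_Q\sqrt{K/M})=o(\sigma_Q\sqrt{\log K})$.

The masses $\xi_Q(b)$ are independent centred compound Poisson variables. Their variances are $\{1+o(1)\}\sigma_Q^2/M$, and their jumps are $O(\sqrt{M/K})$ standard deviations. By the central limit theorem and convergence of second moments, they can be coupled independently with $\sigma_QM^{-1/2}\gamma_b$, with mean squared error $o(\sigma_Q^2/M)$ uniformly in $b$ and $Q$. Then (8) and concentration give, uniformly in $Q$,

$$
\big\|[\xi_Q]_\iota-\sigma_Qg_\iota\big\|_2=o(\sigma_Q\sqrt{\log K}).\tag{9}
$$

*Step 4: identification.* Apply the same argument to the difference of the empirical measures of two uniform samples of size $\lceil K\rceil$ on $\mathcal X$. Here $\sigma_Q^2$ is replaced by $2/K$, Poissonization costs $O(K^{-1/2})$, and $[\cdot]_{\mathbb T}$ is the Wasserstein distance on the torus. Comparison with (1) gives $g_{\mathbb T}\sim\kappa_1\{\log K/(4\pi)\}^{1/2}$.

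Finally, $\ell\sum_Q\sigma_Q\sim n^{-1/2}\int\sqrt{f_1(r+\rho)}$. Summing (9) by Minkowski's inequality proves the lemma. ∎

### S4 Proofs of the main results

**Proof of Proposition 1.** Cell weights with $1\le K<2^d$ have risk $O(n^{-1}+n^{-2s/d})$, by (2), Lemma 1(a,b) and $|h^\circ|\le C\ell^s$.

For the lower bound, comparing the constant functions $\pm n^{-1/2}$ gives $c/n$. Next, place a smooth nonnegative bump of height $c\ell^s$ in each cell that contains no source point, and call the sum $u$. The functions $\pm u\in\mathcal H$ give the same law of the responses. Each cell is empty with probability at least $c$, so $\mathbb E\theta_m(u)\ge c\ell^s$. This gives $cn^{-2s/d}$.

For the W-estimator, the distance from any point to the source sample exceeds $t$ with probability at most $e^{-cnt^d}$. For $s\le1$ this gives $\mathbb E\sup_h\Delta(h)^2\le Cn^{-2s/d}$. If two targets share a nearest neighbour, one of them is at least half their mutual distance from the source sample. Hence

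$$
\mathbb E\sum\hat p_i^2\le1/m+2\,\mathbb Ee^{-cn|\tilde X_1-\tilde X_2|^d}\le C/n.\qquad∎
$$

**Proof of Theorem 3.** (i) Use cell weights with $K\asymp\log n$. Then $n\mathbb E\sup_h\Delta(h)^2\le Cn\ell^{2s}\to0$. Both claims follow from (2) and Lemma 1(a).

(ii) Let $T_0$ use cell weights with $1\le K<2^d$, and let $\tau_0=\sup_h|\Delta(h)|+n^{-s/d}$. Let $T'$ be the point of $[T_0-\tau_0,T_0+\tau_0]$ closest to $T$. Then $R_n(T')\le2R_n(T_0)+2\mathbb E\tau_0^2=O(n^{-2s/d})$. If $T$ is efficient at $h$, then $|T-T_0|\le|\Delta(h)|+O_p(n^{-1/2})$. Since $s<d/2$, we have $T'=T$ with probability tending to one.

(iii) *Lower bounds.* Suppose $T$ is efficient at an interior $h_0$. The hypothesis of Lemma 4(a) then holds with some $\delta_n\to0$, and we may take $\delta_n\ge1/n$. Choose $K\asymp\log(1/\delta_n)$, with implied constants small enough that $e^{CK}\le\delta_n^{-1/2}$. The last term in Lemma 4(a) then tends to zero. Multiply the function of Lemma 3 by $L-\|h_0\|_{(s)}$ and apply Lemma 4(a):

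$$
nR_n(T)\ge c\{\log\log(1/\delta_n)\}^\nu\to\infty .
$$

If $e_n(T,0)\le\epsilon_n$, Markov's inequality allows $h_0=0$ and $\delta_n=\epsilon_n$. For linear $T$, use Lemma 4(b) with $K\asymp1/\epsilon_n$.

*Linear upper bound.* By (2) and Lemmas 1 and 2, cell weights satisfy

$$
\sup_he_n\le C/K,\qquad
(nR_n)^{1/2}\le\sqrt n\,\Big\|\sup_h\Big|\int h^\circ d\xi\Big|\Big\|_2+C\le C\lambda(K)^{1/2}.\tag{10}
$$

Take $K$ of the order of a large constant times $1/\epsilon_n$. The condition on $\epsilon_n$ ensures $K\le n^{1/(d+1)}$.

*General upper bound.* Let $T$ be the output of Algorithm 1, with $K_1\to\infty$ and $K_1\le n^{1/(d+1)}$. Lemma 1(a) gives $n\mathbb E\hat V\le C/K_2$, so $n\mathbb E\tau^2\le C$. Since $|T-T_2|\le\tau$,

$$
\{nR_n(T)\}^{1/2}\le\{nR_n(T_2)\}^{1/2}+C,\qquad \log K_2\sim\log\log K_1.\tag{11}
$$

Fix $h$ and write $T_1-T_2=\Delta_1(h)-\Delta_2(h)+G$. Given $\mathbb X$, $G$ is centred normal with variance at most $\hat V$. By Lemma 1(c), $\sqrt n|\mathbb E\Delta_2(h)|\le CK_2^{-1/2}\le1$. Therefore

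$$
|T-T_1|\le|\Delta_1(h)|+|\Delta_2(h)-\mathbb E\Delta_2(h)|+\big\{|G|-(2\hat V\log K_1)^{1/2}\big\}_+ .
$$

Multiplied by $n$, the second moments of the three terms are at most

$$
C/K_1,\qquad CK_2(K_2^4/n+e^{-cK_2}),\qquad n\mathbb E\hat V/K_1 .
$$

These bounds follow from Lemma 1(c), Lemma 1(d), and $\mathbb E(|N(0,1)|-t)_+^2\le e^{-t^2/2}$, respectively. Each is $O(1/K_1)$, so (10) gives $\sup_he_n(T,h)\le C/K_1$. Take $K_1$ of the order of a large constant times $1/\epsilon_n$, and combine (10) with (11). ∎

**Proof of Theorem 2.** For $s=1$ we have $\sup_h|\int h^\circ d\xi|\le LB_1$. By (10) and Lemma 5, cell weights with $K\to\infty$ and $K\le n^{1/3}$ satisfy $nR_n\le\{1+o(1)\}\Gamma\log K$. The choices of $K$ and $K_1$ above, with (11), give both upper bounds.

For the lower bounds, choose in each cell a maximizer $u_Q\in\mathcal F_0$ of $[\xi_Q]_0$, measurably. Let $\phi_0$ equal the copy of $\ell u_Q$ on $Q$. These pieces vanish on the cell boundaries, so

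$$
\|\phi_0\|_{(1)}\le1,\qquad|\phi_0|\le\ell,\qquad\int\phi_0\,d\xi=B_0 .
$$

Apply Lemma 4 with $h_0=0$ and $\phi=L\phi_0$. By Lemma 5, $\mu^2\sim\Gamma\log K$. As before, take $K\asymp\log(1/\epsilon_n)$ in part (a) and $K\asymp1/\epsilon_n$ in part (b). Only the constraint at $h=0$ has been used. ∎

**Proof of Theorem 1.** The first claim is contained in Theorem 3(iii). For the second, choose $\delta_n$ and $K$ as in that proof, and let $\phi=(L-\|h_0\|_{(1)})\phi_0$.

In the notation of Lemma 4, $\mathbb P'(\Omega)\to1$. By Lemma 5, $\sqrt nB_0\to\infty$ in probability, so (7) gives $Z\to\infty$ in $\mathbb P'$-probability. Hence

$$
\mathbb P'\{|T-\theta_m(h_0+\phi)|\le zn^{-1/2}\}\to0 .
$$

This probability bounds the expected infimum in the theorem. ∎
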